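\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{observation}{Remark}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_1}

\title{On linear error bounds for HJB equations in finite horizon control problems: a counterexample and corrected estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the semi-Lagrangian scheme for finite horizon control problems with bounded Lipschitz data. Alla and Mayer state that its error is $O(\dt+\dx+M_u)$, where $M_u$ is the oscillation of the control over a time step. With constants independent of the steps, this statement is false: in an explicit example $M_u=0$, $\dt=\dx$, and the error has order $\sqrt{\dx}$. Their argument estimates a different function, the infimum of a discrete cost functional. For that function we give a short proof of the bound, for every discount factor $\lambda\ge0$ with $\lambda\dt\le1$, and we then remove $M_u$. Under the same assumptions, the same comparison lemma bounds the error of the scheme itself by $O(\dt+\dx/\sqrt{\dt})$. Examples show that neither term can be omitted.
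\end{abstract}

\section{Introduction}

The value function $v$ of an optimal control problem solves a Hamilton--Jacobi--Bellman (HJB) equation \cite{BCD}. Semi-Lagrangian (SL) schemes \cite{FF} compute an approximation $V$ by following the dynamics for one time step $\dt$ and interpolating on a mesh of size $\dx$. For finite horizon problems with Lipschitz data, the classical error bound is $O(\sqrt{\dt}+\dx/\sqrt{\dt})$ \cite{FG}.

Adapting an approach of de Frutos and Novo \cite{DN}, Alla and Mayer state as their main result \cite[Theorem 3.2]{AM} that, for bounded Lipschitz data and a large enough discount factor,
\begin{equation}\label{eq:claim}
\|v-V\|_\infty\le C_1\dt+C_2\dx+C_3M_u .
\end{equation}
Here $M_u$ is the largest oscillation of the control over a time step. A bound without $M_u$ is stated in \cite[Theorem 3]{DN2} under a convexity assumption, with $C_2$ depending on a Lipschitz constant of the computed feedback. Both papers first identify $V$ with the infimum $W$ of a discrete cost functional, and then estimate $v-W$.

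The purpose of this work was to find a simpler proof of \eqref{eq:claim}. \emph{This cannot be done at full strength, because \eqref{eq:claim} is false.} Theorem \ref{th:counter} gives a counterexample to both of the statements above, and shows that $V\ne W$. As usual, the constants are understood to be independent of $\dt$ and $\dx$; otherwise \eqref{eq:claim} says only that $v-V$ is bounded.

We prove the following instead, for bounded Lipschitz data and any discount factor $\lambda\ge0$ with $\lambda\dt\le1$.
\begin{itemize}
\item The bound \eqref{eq:claim} holds with the function $W$ of \cite{AM} in place of $V$ (Theorem \ref{th:W}), and even without $M_u$ (Theorem \ref{th:main}).
\item The scheme satisfies $\|v-V\|_\infty\le C(\dt+\dx/\sqrt{\dt})$, and on shape-regular meshes also $\|v-V\|_\infty\le C(\dt+\sqrt{\dx})$ (Theorem \ref{th:main}).
\item The bound \eqref{eq:claim} holds for $V$, without $M_u$, if $\dx\le\dt^{3/2}$ (Theorem \ref{th:main}). It also holds if the mesh is shape-regular and $v(\cdot,t)$ has a uniformly bounded and Lipschitz gradient (Theorem \ref{th:smooth}).
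\end{itemize}

The simplification lies in Lemma \ref{lem:comp}, a form of the usual consistency and stability argument which compares a trajectory with an \emph{arbitrary} sequence of points. It replaces both \cite[Lemma 3.1]{AM} and \cite[Lemma 3.2]{AM}. Unlike those lemmas and \cite[Lemma 1]{DN2}, it needs no Lipschitz bound for interpolants and no analysis of $\log(1-\lambda\dt)$. It also applies unchanged to the random paths which represent $V$.

The other tools are known. The reading of interpolation weights as transition probabilities belongs to the Markov chain method \cite{KD}. Akian and Liu \cite{AL} use it to obtain first order for an SL scheme for the minimum time problem, under additional regularity. Order $1/2$ for monotone schemes goes back to \cite{CL}, and Delarue and Lagouti\`ere \cite{DL} explain it for the upwind scheme by the fluctuations of a Markov chain. Our estimate for $V$ is a controlled version of their idea, and our counterexample is the familiar smearing of a corner by that scheme. A bound in terms of $\dt+\dx/\sqrt{\dt}$ appears in \cite{PAP} for problems with monotone controls. First order convergence of Euler's method without convexity is due to Sandberg \cite{S1,S2}. We derive the form we need from the linear dependence argument of B\'ar\'any and Grinberg \cite{BG}, which we give in full.

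Section \ref{sec:2} fixes the problem and the scheme. Section \ref{sec:3} proves the estimates. Section \ref{sec:4} gives the counterexample and locates the error in \cite{AM}, and Section \ref{sec:5} concludes.

\section{Optimal control problem}\label{sec:2}

The setting is that of \cite{AM}. Let $U\subset\R^c$ be nonempty, and let $\mathcal U$ be the set of measurable maps $u:[t_0,T]\to U$. Given $(x,t)$ and $u\in\mathcal U$, the trajectory $y$ solves
\[
\dot y(s)=f(y(s),s,u(s)),\qquad y(t)=x\in\R^d .
\]
For $\lambda\ge0$, the cost and the value function are
\begin{gather*}
J(x,t,u)=\int_t^Te^{-\lambda(s-t)}g(y(s),s,u(s))\,ds+e^{-\lambda(T-t)}\psi(y(T)),\\
v(x,t)=\inf_{u\in\mathcal U}J(x,t,u).
\end{gather*}
The Dynamic Programming Principle \cite{BCD}, used only in Theorem \ref{th:smooth}, states that for $t\le t'\le T$
\begin{equation}\label{eq:DPP}
v(x,t)=\inf_{u\in\mathcal U}\Big\{\int_t^{t'}e^{-\lambda(s-t)}g(y(s),s,u(s))\,ds+e^{-\lambda(t'-t)}v(y(t'),t')\Big\}.
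\end{equation}

\paragraph{Time discretization.}
Put $\dt=(T-t_0)/N$, $t_n=t_0+n\dt$ and $\beta=1-\lambda\dt$. A discrete control starting at $t_n$ is a sequence $\underline a=(a_n,\dots,a_{N-1})$ in $U$. Its Euler path from $x$ is
\begin{equation}\label{eq:euler}
y_n=x,\qquad y_{k+1}=y_k+\dt\,f(y_k,t_k,a_k).
\end{equation}

\paragraph{Space discretization.}
Let $\Omega$ be a bounded polytope such that
\begin{equation}\label{eq:inv}
x+\dt\,f(x,t,a)\in\overline\Omega\qquad\text{for all }x\in\overline\Omega,\ t\in[t_0,T],\ a\in U .
\end{equation}
Take a mesh of $\overline\Omega$ with nodes $x_i$ and cells of diameter at most $\dx$. Let $\I[w](p)=\sum_i\phi_i(p)w(x_i)$ be the piecewise linear or multilinear interpolant. For $p\in\overline\Omega$ its weights satisfy
\begin{equation}\label{eq:weights}
\begin{gathered}
\phi_i(p)\ge0,\qquad\sum_i\phi_i(p)=1,\qquad\sum_i\phi_i(p)x_i=p,\\
\phi_i(p)=0\quad\text{if }|x_i-p|>\dx ,
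\end{gathered}
\end{equation}
where $|\cdot|$ is the Euclidean norm. In particular $|\I[w]-w|\le\mathrm{Lip}(w)\dx$. The SL scheme is $V(x_i,T)=\psi(x_i)$ and, for $n<N$,
\begin{equation}\label{eq:SL}
V(x_i,t_n)=\inf_{a\in U}\big\{\dt\,g(x_i,t_n,a)+\beta\,\I[V](x_i+\dt\,f(x_i,t_n,a),t_{n+1})\big\}.
\end{equation}
Between the nodes, $V$ is defined by interpolation. The norm $\|\cdot\|_\infty$ is the supremum over $\overline\Omega\times\{t_0,\dots,t_N\}$.

\section{Error estimates}\label{sec:3}

Throughout this section $\lambda\ge0$, $\lambda\dt\le1$ and \eqref{eq:inv} holds. The hypotheses on the data are those of \cite{AM}:
\begin{enumerate}[label={(H\textsubscript{\arabic*})}]
\item\label{h1} $f:\R^d\times[t_0,T]\times U\to\R^d$ is bounded and Lipschitz;
\item\label{h2} $g:\R^d\times[t_0,T]\times U\to\R$ is bounded and Lipschitz;
\item\label{h3} $\psi:\R^d\to\R$ is bounded and Lipschitz.
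\end{enumerate}
Only where stated, we also assume a property of the mesh:
\begin{enumerate}[label={(H\textsubscript{\arabic*})},start=4]
\item\label{h4} $\mathrm{Lip}(\I[w])\le\kappa\,\mathrm{Lip}(w)$ for every Lipschitz function $w$ on $\overline\Omega$.
\end{enumerate}
This holds with $\kappa=1$ on an interval, and with a uniform $\kappa$ on shape-regular families of meshes. It is used in \cite{AM} to define $L_I$, the Lipschitz constant of $\I[f]$. We never use the condition $\lambda>L_I$ imposed there.

The letter $C$ denotes constants that depend only on $d$, $T-t_0$, $\lambda$, the diameter of $\Omega$, and the constants in the hypotheses being assumed.

The fully discrete cost of \cite{AM} and its infimum are
\begin{gather*}
J^{t_n}_{\dt,\dx}(x,\underline a)=\dt\sum_{k=n}^{N-1}\beta^{k-n}\,\I[g](y_k,t_k,a_k)+\beta^{N-n}\psi(y_N),\\
W(x,t_n)=\inf_{\underline a}J^{t_n}_{\dt,\dx}(x,\underline a),
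\end{gather*}
with $y_k$ as in \eqref{eq:euler}. The oscillation of a control $u$ is
\[
M_u=\max_k\ \sup_{s\in[t_k,t_{k+1})}|u(s)-u(t_k)| .
\]
The \emph{step control} of $\underline a$ equals $a_k$ on $[t_k,t_{k+1})$, so its oscillation is zero.

Fix $x\in\overline\Omega$ and $n$. For any points $\underline z=(z_n,\dots,z_N)$ of $\R^d$ and any discrete control $\underline a$, set
\begin{align*}
K(\underline z,\underline a)&=\dt\sum_{k=n}^{N-1}\beta^{k-n}g(z_k,t_k,a_k)+\beta^{N-n}\psi(z_N),\\
\eta(\underline z,\underline a)&=\max_{n\le m\le N}\Big|z_m-x-\dt\sum_{k=n}^{m-1}f(z_k,t_k,a_k)\Big| .
\end{align*}
Thus $K$ is the cost of the sequence, and $\eta$ measures its failure to be an Euler path. Next, for $t\in[t_n,T]$ let
\[
F(z,t,a)=\big(f(z,t,a),\,e^{-\lambda(t-t_n)}g(z,t,a)\big)\in\R^{d+1}.
\]
This map has a bound $M$ and a Lipschitz constant $L$ independent of $n$. For $u\in\mathcal U$ with trajectory $y$ from $(x,t_n)$, the quantity
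\[
\rho(u,\underline a)=\max_{n\le m\le N}\Big|\int_{t_n}^{t_m}F(y(s),s,u(s))\,ds-\dt\sum_{k=n}^{m-1}F(y(t_k),t_k,a_k)\Big|
\]
measures how well $\underline a$ imitates $u$.

\begin{lemma}\label{lem:comp}
Assume \ref{h1}--\ref{h3}. For all $u$, $\underline a$ and $\underline z$,
\begin{equation}\label{eq:comp}
|J(x,t_n,u)-K(\underline z,\underline a)|\le C\big(\dt+\rho(u,\underline a)+\eta(\underline z,\underline a)\big).
\end{equation}
If $a_k=u(t_k)$ for all $k$, then $\rho(u,\underline a)\le C(\dt+M_u)$.
\end{lemma}

\begin{proof}
Let $e_m=|z_m-y(t_m)|$. The definitions of $\rho$ and $\eta$ give
\[
e_m\le\rho+\eta+L\dt\sum_{k=n}^{m-1}e_k ,
\]
so by induction $e_m\le(1+L\dt)^{m-n}(\rho+\eta)\le C(\rho+\eta)$. Since $\beta$ and $e^{-\lambda\dt}$ lie in $[0,1]$, for $0\le j\le N$ we also have
\[
|\beta^j-e^{-\lambda j\dt}|\le j\,|\beta-e^{-\lambda\dt}|\le N\lambda^2\dt^2/2\le C\dt .
\]
Hence replacing each $z_k$ by $y(t_k)$ and each $\beta^j$ by $e^{-\lambda j\dt}$ changes $K$ by at most $C(\dt+\rho+\eta)$. After this replacement, the final term of $K$ is that of $J$. The sum in $K$ differs from the integral in $J$ by at most $\rho$, by the last component of $F$. This proves \eqref{eq:comp}.

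If $a_k=u(t_k)$, then for $s\in[t_k,t_{k+1})$
\[
|F(y(s),s,u(s))-F(y(t_k),t_k,a_k)|\le L(M\dt+\dt+M_u),
\]
and integration gives the bound on $\rho$.
\end{proof}

This lemma alone gives \eqref{eq:claim} for $W$. As in the proof in \cite{AM}, the oscillation is that of an optimal control.

\begin{theorem}\label{th:W}
Assume \ref{h1}--\ref{h3}. If $u$ is optimal for $(x,t_n)$, then
\[
|v(x,t_n)-W(x,t_n)|\le C(\dt+\dx+M_u).
\]
\end{theorem}

\begin{proof}
For the Euler path of $\underline a$ we have $\eta=0$, and $K$ differs from $J^{t_n}_{\dt,\dx}$ by at most $C\dx$. So for every $u'\in\mathcal U$ and every $\underline a$,
\begin{equation}\label{eq:costs}
|J(x,t_n,u')-J^{t_n}_{\dt,\dx}(x,\underline a)|\le C\big(\dt+\dx+\rho(u',\underline a)\big).
\end{equation}
Taking $u'=u$ and $a_k=u(t_k)$ gives $W\le v+C(\dt+\dx+M_u)$. Taking $\underline a$ arbitrary and $u'$ its step control gives $v\le W+C(\dt+\dx)$.
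\end{proof}

\begin{observation}
The proof of \cite[Lemma 3.1]{AM} uses $\I[f]$ instead of $f$ in \eqref{eq:euler}. Such a path has $\eta\le C\dx$, so \eqref{eq:costs} and our bounds for $W$ hold with either definition.
\end{observation}

We turn to $V$, which is the cost of a random path. A \emph{policy} is a sequence of maps $\alpha_n,\dots,\alpha_{N-1}$ from the nodes to $U$. It defines random nodes $\underline X=(X_n,\dots,X_N)$ and a random discrete control $\underline a$ as follows. Start with $P_n=x$. Given everything constructed up to $P_k$, let $X_k=x_i$ with probability $\phi_i(P_k)$, and for $k<N$ set
\[
a_k=\alpha_k(X_k),\qquad P_{k+1}=X_k+\dt\,f(X_k,t_k,a_k).
\]
All these random variables take finitely many values.

\begin{lemma}\label{lem:chain}
Assume \ref{h1}--\ref{h3}. Then $V(x,t_n)$ is the infimum of $\E K(\underline X,\underline a)$ over all policies. For every policy, $\E\eta(\underline X,\underline a)\le C\dx/\sqrt{\dt}$. Under \ref{h4} we also have $\E\eta(\underline X,\underline a)\le C\sqrt{\dx}$.
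\end{lemma}

\begin{proof}
\textbf{Step 1. Representation.} By \eqref{eq:SL}, every policy satisfies
\[
\E V(X_k,t_k)\le\dt\,\E g(X_k,t_k,a_k)+\beta\,\E V(X_{k+1},t_{k+1}).
\]
Equality holds up to $\varepsilon$ if $\alpha_k$ selects $\varepsilon$-minimizers in \eqref{eq:SL}. Multiply by $\beta^{k-n}$ and sum over $k$. Since $\E V(X_n,t_n)=V(x,t_n)$ and $V(X_N,T)=\psi(X_N)$, the first claim follows.

\medskip\noindent
\textbf{Step 2. Fluctuations.} Put $\xi_k=X_k-P_k$, so that $\eta=\max_m|\xi_n+\dots+\xi_m|$. By \eqref{eq:weights}, each $\xi_k$ has conditional mean zero given the past, and $|\xi_k|\le\dx$. Doob's $L^2$ maximal inequality and the orthogonality of martingale increments give
\[
(\E\eta)^2\le4\,\E|\xi_n+\dots+\xi_N|^2=4\sum_{k=n}^N\E|\xi_k|^2\le4(N+1)\dx^2\le C\,\frac{\dx^2}{\dt}.
\]
Now assume \ref{h4}, and let $p=x_i+\dt\,f(x_i,t_k,a)$. The interpolant of $|\cdot-x_i|$ is $\kappa$-Lipschitz and vanishes at $x_i$, so $\sum_j\phi_j(p)|x_j-x_i|\le\kappa|p-x_i|$. Therefore
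\begin{equation}\label{eq:var}
\sum_j\phi_j(p)|x_j-p|^2\le\dx\sum_j\phi_j(p)|x_j-p|\le(\kappa+1)M\dt\,\dx .
\end{equation}
This bounds $\E|\xi_k|^2$ for $k>n$. Hence $\sum_k\E|\xi_k|^2\le\dx^2+CN\dt\,\dx\le C\dx$.
\end{proof}

The next lemma serves only to remove $M_u$. It replaces the samples $u(t_k)$ by better chosen values, using the argument of \cite{BG}.

\begin{lemma}\label{lem:round}
Assume \ref{h1} and \ref{h2}. For every $u\in\mathcal U$ there is a discrete control $\underline a$ with $\rho(u,\underline a)\le C\dt$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Reduction.} Let $D=d+1$ and $A_k=F(y(t_k),t_k,U)\subset\R^D$. The mean of $F(y(s),s,u(s))$ over $[t_k,t_{k+1}]$ is within $C\dt$ of the mean of $F(y(t_k),t_k,u(s))$, which lies in the closed convex hull of $A_k$. So it is within $C\dt$ of the barycentre $c_k$ of a finitely supported probability measure $\mu_k$ on $A_k$. It suffices to find points $b_k=F(y(t_k),t_k,a_k)\in A_k$ with
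\begin{equation}\label{eq:BG}
\Big|\sum_{k=n}^m(b_k-c_k)\Big|\le2DM\qquad(n\le m<N).
\end{equation}

\medskip\noindent
\textbf{Step 2. Rounding.} We modify the measures in stages $m=n,\dots,N-1$. In stage $m$, repeat the following operation as long as more than $D$ of $\mu_n,\dots,\mu_m$ are not point masses. Choose $D+1$ such measures, and two distinct points $p_k,q_k$ in the support of each. There is a nontrivial relation $\sum_k\gamma_k(p_k-q_k)=0$ in $\R^D$. Replace the chosen measures by $\mu_k+\theta\gamma_k(\delta_{p_k}-\delta_{q_k})$, where $\theta>0$ is the largest number that keeps all weights nonnegative.

The operation preserves the sum of the barycentres, enlarges no support, and shrinks at least one. Hence stage $m$ ends. At that moment the barycentres of $\mu_n,\dots,\mu_m$ add up to $c_n+\dots+c_m$, and at most $D$ of these measures are not point masses.

After the last stage, choose any $b_k$ in the support of $\mu_k$. Supports only shrink, so for each $m$ the point $b_k$ equals the barycentre of $\mu_k$ at the end of stage $m$ for all but at most $D$ indices $k\le m$. For each remaining index the two differ by at most $2M$. This proves \eqref{eq:BG}.
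\end{proof}

\begin{theorem}\label{th:main}
Assume \ref{h1}--\ref{h3}, $\lambda\ge0$ and $\lambda\dt\le1$. Then
\[
\|v-W\|_\infty\le C(\dt+\dx),\qquad\|v-V\|_\infty\le C\Big(\dt+\frac{\dx}{\sqrt{\dt}}\Big).
\]
In particular, $\|v-V\|_\infty\le C\dt$ if $\dx\le\dt^{3/2}$. If \ref{h4} holds, then also
\[
\|v-V\|_\infty\le C\big(\dt+\sqrt{\dx}\big).
\]
\end{theorem}

\begin{proof}
Fix $(x,t_n)$. Let $\sigma=\dx/\sqrt{\dt}$, or $\sigma=\sqrt{\dx}$ under \ref{h4}.

Given $u\in\mathcal U$, take $\underline a$ from Lemma \ref{lem:round} and use the policy $\alpha_k\equiv a_k$. Lemmas \ref{lem:chain} and \ref{lem:comp} give
\[
V(x,t_n)\le\E K(\underline X,\underline a)\le J(x,t_n,u)+C(\dt+\sigma).
\]
The infimum over $u$ yields $V\le v+C(\dt+\sigma)$.

Conversely, take any policy. For each realization of $(\underline X,\underline a)$, let $u$ be the step control of $\underline a$. Lemma \ref{lem:comp} gives
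\[
v(x,t_n)\le J(x,t_n,u)\le K(\underline X,\underline a)+C\big(\dt+\eta(\underline X,\underline a)\big).
\]
Taking expectations and then the infimum over policies yields $v\le V+C(\dt+\sigma)$.

Finally, \eqref{eq:costs} and Lemma \ref{lem:round} give $W\le v+C(\dt+\dx)$. The bound $v\le W+C(\dt+\dx)$ was obtained in the proof of Theorem \ref{th:W} without using an optimal control.
\end{proof}

For a smooth value function, the scheme has first order for any ratio of the steps. This is the classical consistency argument (see \cite{FF}), which we include for completeness.

\begin{theorem}\label{th:smooth}
Assume \ref{h1}--\ref{h4}, and suppose that $\nabla v(\cdot,t)$ exists and is bounded and Lipschitz on $\R^d$, uniformly in $t$. Then $\|v-V\|_\infty\le C(\dt+\dx)$.
\end{theorem}

\begin{proof}
Fix a node $x_i$ and $k<N$. Put $w=v(\cdot,t_{k+1})$ and
\[
\ell(a)=g(x_i,t_k,a)+\nabla w(x_i)\cdot f(x_i,t_k,a).
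\]
By Taylor's formula, the expression in braces in \eqref{eq:DPP} on $[t_k,t_{k+1}]$ equals $\beta w(x_i)+\int_{t_k}^{t_{k+1}}\ell(u(s))\,ds+O(\dt^2)$, uniformly in $u$. Hence
\[
v(x_i,t_k)=\beta w(x_i)+\dt\inf_U\ell+O(\dt^2).
\]
Let $p=x_i+\dt\,f(x_i,t_k,a)$. Expanding $w$ at $p$ and using \eqref{eq:weights} and \eqref{eq:var} gives $|\I[w](p)-w(p)|\le C\dt\,\dx$. So, uniformly in $a$,
\[
\dt\,g(x_i,t_k,a)+\beta\,\I[w](p)=\beta w(x_i)+\dt\,\ell(a)+O(\dt^2+\dt\,\dx).
\]
Thus $v$ satisfies \eqref{eq:SL} up to $C\dt(\dt+\dx)$. The errors $E_k=\max_i|v(x_i,t_k)-V(x_i,t_k)|$ therefore obey $E_N=0$ and $E_k\le E_{k+1}+C\dt(\dt+\dx)$, so $E_k\le C(\dt+\dx)$. Interpolation between the nodes adds at most $C\dx$.
\end{proof}

\section{Numerical examples}\label{sec:4}

In both tests the scheme is solved in closed form. We take $d=1$, $\Omega=(0,2)$, $[t_0,T]=[0,1]$, $g=0$ and $U=\{0\}$. There is only one control and it is constant, so $M_u=0$ under any reading of its definition.

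\paragraph{Test 1.}
Let
\begin{equation}\label{eq:data}
f(x)=\tfrac12\min\{1,\max\{2-x,0\}\},\qquad\psi(x)=\min\{|x-\tfrac12|,2\}.
\end{equation}
Hypotheses \ref{h1}--\ref{h4} hold. So does \eqref{eq:inv}, because $\dt\le1$ and $0\le f(x)\le(2-x)/2$ on $[0,2]$.

\begin{theorem}\label{th:counter}
Fix any $\lambda\ge0$. Let $N\ge2\lambda$ be a positive even integer and $r$ a positive odd integer. Take $\dt=1/N$ and the uniform mesh with $\dx=\dt/r$. For the data \eqref{eq:data}, $v(0,0)=W(0,0)=0$, whereas
\begin{equation}\label{eq:exact}
V(0,0)=\Big(1-\frac\lambda N\Big)^N\dx\,\frac{N}{2^{N+1}}\binom N{N/2}\sim\frac{e^{-\lambda}}{\sqrt{2\pi}}\,\frac{\dx}{\sqrt{\dt}}\qquad(N\to\infty).
\end{equation}
In particular, no constants independent of $N$ make \eqref{eq:claim} true for $\dt=\dx=1/N$.
\end{theorem}

\begin{proof}
Since $f=1/2$ on $[0,1]$, the trajectory and the Euler path from $0$ both end at $1/2$, where $\psi$ vanishes. Hence $v(0,0)=W(0,0)=0$.

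For a node $x_i\le1$, the point $x_i+\dt/2$ is the midpoint of a cell, because $r$ is odd. So \eqref{eq:SL} reads
\[
V(x_i,t_k)=\frac\beta2\Big[V\Big(x_i+\frac{\dt-\dx}2,t_{k+1}\Big)+V\Big(x_i+\frac{\dt+\dx}2,t_{k+1}\Big)\Big].
\]
Both displacements lie in $[0,\dt]$, so $N$ iterations starting from $0$ stay in $[0,1]$. If $S$ is binomial with parameters $N$ and $1/2$, we obtain
\[
V(0,0)=\beta^N\,\E\,\psi\big(\tfrac12+\dx\,(S-\tfrac N2)\big)=\beta^N\dx\ \E|S-\tfrac N2| .
\]
By symmetry and the identity $(N-2j)\binom Nj=N\big[\binom{N-1}j-\binom{N-1}{j-1}\big]$,
\[
\E|S-\tfrac N2|=\frac1{2^N}\sum_{j<N/2}(N-2j)\binom Nj=\frac N{2^N}\binom{N-1}{N/2-1}=\frac N{2^{N+1}}\binom N{N/2}.
\]
By Stirling's formula this is asymptotic to $\sqrt{N/(2\pi)}$, which proves \eqref{eq:exact}. For $r=1$ the error at $(0,0)$ has order $N^{-1/2}$, while the right side of \eqref{eq:claim} is $(C_1+C_2)/N$.
\end{proof}

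Since $\lambda$ is arbitrary and $N\ge2\lambda$, the example meets the remaining conditions $\lambda>L_I$ and $\dt\le1/(2\lambda)$ of \cite[Theorem 3.2]{AM}. It also contradicts \cite[Theorem 3]{DN2}: the convexity assumption there is trivially satisfied, and the computed feedback has Lipschitz constant $0$. Table \ref{tab:1} evaluates \eqref{eq:exact} at the step sizes used in \cite{AM}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
$\dt=\dx$ & $V(0,0)-v(0,0)$ & order\\ \hline\hline
0.1 & 0.0429 & --\\ \hline
0.05 & 0.0316 & 0.44\\ \hline
0.025 & 0.0228 & 0.47\\ \hline
0.0125 & 0.0163 & 0.49\\ \hline
0.00625 & 0.0115 & 0.49\\ \hline
\end{tabular}
\caption{Test 1: formula \eqref{eq:exact} with $\lambda=1$ and $r=1$.}\label{tab:1}
\end{table}

\begin{observation}
The faulty step in \cite{AM} is the identity $V=W$ of \cite[Theorem 3.1]{AM}. Its proof asserts, in equation (10) there, that the discrete cost is an affine function of $x$ on each cell. In our example
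\[
J^{t_{N-1}}_{\dt,\dx}(x,0)=\beta\,\big|x+\tfrac{\dt}2-\tfrac12\big|\qquad(0\le x\le1),
\]
which has a corner at the midpoint of a cell. The scheme interpolates across this corner and the discrete cost does not. Interpolating the data cannot repair the identity, since here $\I[f]=f$, $\I[g]=g$ and $\I[\psi]=\psi$ on $\overline\Omega$. Both experiments in \cite{AM} use smooth final costs, so they do not test this situation.
\end{observation}

\paragraph{Test 2.}
Let $f=0$, $\psi=1$ and $\lambda>0$. On every mesh,
\[
v(x,0)-V(x,0)=e^{-\lambda}-(1-\lambda/N)^N\sim\tfrac12\lambda^2e^{-\lambda}\dt\qquad(N\to\infty).
\]
So this test attains the term $\dt$ in the bound for $V$ in Theorem \ref{th:main}. Test 1 attains the term $\dx/\sqrt{\dt}$ when $\dt/\dx$ is an odd integer, and the term $\sqrt{\dx}$ when $\dt=\dx$.

\section{Conclusions}\label{sec:5}

For bounded Lipschitz data, the linear bound of \cite{AM} fails for the SL scheme. It holds for the infimum of the discrete cost, where it follows from one discrete Gronwall inequality and needs no positive discount. A rounding argument then removes the oscillation of the control. For the scheme itself, repeated interpolation adds a martingale to the Euler path, and the error is $O(\dt+\dx/\sqrt{\dt})$. When $\dt=\dx$, the resulting order $1/2$ cannot be improved without further assumptions, such as those of Theorem \ref{th:smooth}.

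\end{document}
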